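\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\diag}{diag}

\title{Sharp and generic convergence rates of DC optimization\\ for quasinormed total variation image reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal--dual difference-of-convex (DC) algorithm of Merino, Riera and Villac\'{\i}s for the smoothed quasinormed total variation $\text{TV}^q$, $q\in(0,1)$. It is known to reach a certified gap $\varepsilon$ in $O(1/\varepsilon)$ outer steps. For every forward operator, all data and every $q$, we lower this bound to $O(\varepsilon^{-\alpha})$ with an instance-dependent $\alpha<1/2$, and we show that the threshold $1/2$ is optimal. We then let $q$ vary, with the data, the knot of the smoothing and the weight of the subproblems fixed. For all but finitely many $q$, $O(\log(1/\varepsilon))$ steps suffice when the operator is injective, and for an arbitrary operator every run converges linearly unless all its limit points are strict saddle points. If the shift of the smoothing is also held fixed, the logarithmic bound holds, again for all but finitely many $q$, for every operator and every starting point. The proof combines convex analysis with a Schanuel property of real powers.
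\end{abstract}

\section{Introduction}
\label{sec:introduction}
A common way to recover an image with sharp edges from linear measurements is to penalize a concave power of its gradient, which leads to the problem
\begin{equation}\label{eq:tvq}
  \min_u\;\frac12\|Au-f\|^2+\beta\sum_{i=1}^m\|(\K u)_i\|^q,\qquad 0<q<1 .
\end{equation}
Here $f$ is the data, $\K$ is the discrete gradient, and the forward operator $A$ may have a large kernel, as it does in inpainting and tomography.

Merino, Riera and Villac\'{\i}s \cite{MRV} smooth $t^q$ near the origin, restrict $u$ to a box and apply the DC algorithm (DCA). Their subproblems are convex total variation problems, which a primal--dual method solves until a duality gap has dropped by a factor $\rho\in(0,1)$. Their main result \cite[Theorem~13]{MRV} states that the certified gap falls below $\varepsilon$ within $J(u_0)/((1-\rho)\varepsilon)$ outer steps, where $J$ is the smoothed energy, and that limit points are critical. In this work, we determine how far this bound can be improved without changing the algorithm.

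The order $1/\varepsilon$ is the standard one for gap functions of DC programs \cite{AKZ,YS,MHSY}, and for general smooth DC programs the corresponding bound on the gradient is essentially sharp \cite{GT}. Faster rates come from the Kurdyka--\L ojasiewicz (KL) inequality \cite{ABS,Josz}. Such rates are known for exact DCA \cite{LHP,Niu} and for inexact variants \cite{YHT,KKMTV}. These analyses rely on a strongly convex component or a proximal term, and their linear rates assume a KL exponent of at most $1/2$.

That exponent has been verified in special cases. Li and Pong \cite{LP} treat several piecewise linear and piecewise quadratic models. For $\ell_q$-regularized least squares, Hu et al.\ \cite{HLMY} show that every local minimizer has second-order growth, and they deduce linear convergence to it. Their penalty is concave on each orthant. The isotropic penalty in \eqref{eq:tvq} is concave in the length of each gradient and convex across its direction, and we shall see that the two curvatures can cancel to any order. Finally, Drusvyatskiy, Ioffe and Lewis \cite{DIL} prove that the critical points of a semialgebraic function are nondegenerate after almost every linear perturbation. This says nothing about prescribed data. Moreover, changing $f$ only produces perturbations in the range of $A^\top$, which is a null set unless $A$ is injective. In our results $A$ and $f$ are arbitrary, and the only generic quantity is the scalar $q$.

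\subsection{Contributions}
\begin{itemize}
\item \emph{A sharp bound for all data.} For every instance, the algorithm of \cite{MRV} stops after $O(\varepsilon^{-\alpha})$ outer steps for some $\alpha<1/2$, uniformly in the starting point (Theorem~\ref{teo:all}). For every $q$, there are instances on which $\alpha$ must be arbitrarily close to $1/2$ (Proposition~\ref{prop:lower}).
\item \emph{Linear convergence outside a finite set of exponents.} Our main result is Theorem~\ref{teo:main}. For all but finitely many $q$, it gives $O(\log(1/\varepsilon))$ steps for injective $A$. For arbitrary $A$, it gives linear convergence of every run that has a limit point other than a strict saddle point. When the shift of the smoothing does not move with $q$, the logarithmic bound holds for every $A$. The number of excluded exponents is bounded in terms of the dimensions alone.
\item \emph{An error bound without regularity assumptions.} We reduce the problem to a concave semialgebraic function of the edge weights plus a sum of powers. At a degenerate critical point, $q$ is algebraic over the data, the weights and the edge heights. We exclude this with a transcendence theorem of Bays, Kirby and Wilkie \cite{BKW}, which rests on the work of Ax \cite{Ax}. Neither strict complementarity nor isolated critical points are required.
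\end{itemize}

Section~\ref{sec:problem} describes the problem and the algorithm. Section~\ref{sec:weights} derives the error bound, Section~\ref{sec:nondeg} proves nondegeneracy, and Section~\ref{sec:rates} states the rates. Section~\ref{sec:conclusions} discusses what remains open. The longer proofs are in the appendices.

\subsection{Notation and preliminaries}
An image on a rectangular grid is a vector $u\in\R^n$, and $A\in\R^{M\times n}$, $f\in\R^M$. The block $(\K u)_i\in\R^2$, $i=1,\dots,m=n$, contains the horizontal and vertical forward differences at pixel $i$, where differences that leave the grid are zero. We put $\phi_i(u):=\|(\K u)_i\|$ and $B:=[0,1]^n$, so that $\phi_i\le\sqrt2$ on $B$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a concave function $R$, we write $\partial R$ for the superdifferential. If $x\in\partial R(y)$ and $x'\in\partial R(y')$, then
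\begin{equation}\label{eq:twosided}
  \scalar{x'}{y'-y}\le R(y')-R(y)\le\scalar{x}{y'-y}.
\end{equation}
Hence, along any $C^1$ map $\tau\mapsto(y(\tau),x(\tau))$ with values in the graph of $\partial R$,
\begin{equation}\label{eq:chain}
  \mathrm d(R\circ y)=\textstyle\sum_i x_i\,\mathrm dy_i .
\end{equation}

A set is \emph{semialgebraic over} a subfield $\F\subset\R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $\F$. By the Tarski--Seidenberg theorem, first-order definitions preserve this class \cite{BCR}. If such a set contains a point whose coordinates are algebraically independent over $\F$, then it contains a neighborhood of that point, because no nonzero defining polynomial vanishes there. In particular, a finite subset of $\R$ that is semialgebraic over $\F$ consists of numbers algebraic over $\F$. We write $\td$ for the transcendence degree and $\ldim_{\F}\xi$ for the dimension of the $\F$-span of the coordinates of a vector $\xi$.

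\section{Regularized TV$^q$ problem and certified runs}
\label{sec:problem}
Throughout, $p:=1-q$. Given a weight $\lambda>0$, a knot $a\ge0$ and a scale $b>0$, we consider
\begin{equation}\label{eq:P}
  \min_{u\in B}\;J(u):=\frac12\|Au-f\|^2+\lambda\sum_{i=1}^m\int_0^{\phi_i(u)}\omega(t)\,dt,
  \qquad \omega(t):=\Bigl(1+\frac{(t-a)_+}{b}\Bigr)^{-p}.
\end{equation}
The penalty is linear up to the knot. Beyond the knot it is, up to an additive constant, a multiple of $(t+b-a)^q$. We call $b-a$ the shift.

\begin{example}[Huber-type smoothing]\label{ex:huber}
Let $a=1/\gamma$, $b=q/\gamma$ and $\lambda=\beta q^q\gamma^{1-q}$. The penalty equals $\lambda t$ for $t\le1/\gamma$ and $\beta(t+(q-1)/\gamma)^q$ for $t>1/\gamma$, so $J$ is the energy $J_\gamma$ of \cite{MRV}.
\end{example}

\begin{example}[Shifted power]\label{ex:shift}
Let $a=0$, $b=\varsigma$ and $\lambda=\beta q\varsigma^{q-1}$. The penalty is $\beta((t+\varsigma)^q-\varsigma^q)$, the surrogate used with iteratively reweighted $\ell_1$ minimization (IRL1) in \cite{Ochs}.
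\end{example}

The \emph{weights} of $u\in B$ are $y(u)_i:=\omega(\phi_i(u))\in(0,1]$. Put $w(u)_i:=\lambda(1-y(u)_i)(\K u)_i/\phi_i(u)$, with $w(u)_i:=0$ if $\phi_i(u)=0$. The DC subproblem at $u$ and its gap are
\[
  \Phi_u(z):=\frac12\|Az-f\|^2+\lambda\sum_{i=1}^m\phi_i(z)-\scalar{w(u)}{\K z},
  \qquad \theta(u):=\Phi_u(u)-\min_B\Phi_u .
\]
The functions $w$ and $\theta$ are continuous. The point $u$ is \emph{critical} if $\theta(u)=0$, which is the stationarity notion of \cite{MRV}.

Fix $\rho\in(0,1)$. A \emph{certified run} is a finite or infinite sequence $(u_k)$ in $B$, with a number $\eta_k$ for each step, such that
\begin{equation}\label{eq:run}
  \theta(u_k)\le\eta_k,\qquad \Phi_{u_k}(u_k)-\Phi_{u_k}(u_{k+1})\ge(1-\rho)\,\eta_k .
\end{equation}
Algorithm~1 of \cite{MRV} produces a certified run in which $\eta_k$ is a computed duality gap \cite[Lemma~11 and Proposition~12]{MRV}. It stops as soon as that gap is at most $\varepsilon$, and it then returns a point with $\theta\le\varepsilon$. Its number of descent steps is therefore at most
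\[
  N(\varepsilon):=\sup\,\#\{k:\eta_k>\varepsilon\},
\]
where the supremum is taken over all certified runs from all starting points in $B$.

\section{The reweighted formulation}
\label{sec:weights}
In this section we treat the weights as independent variables, as in half-quadratic and reweighted methods \cite{GR,Ochs}. This separates $q$ from the nonsmooth part of the problem. For $s>0$, let
\[
  \chi(s):=b\,(s^{-1/p}-1),\qquad \kappa(s):=\int_s^1\chi(t)\,dt .
\]
For a vector $y$, we apply $\chi$ componentwise and put $\kappa(y):=\sum_i\kappa(y_i)$. Thus $\nabla\kappa=-\chi$ and $\chi(y(u)_i)=(\phi_i(u)-a)_+$. Define
\[
  \Psi(u,y):=\frac12\|Au-f\|^2+\lambda\sum_{i=1}^m\bigl(a+y_i(\phi_i(u)-a)\bigr)+\lambda\kappa(y).
\]
For $t\ge0$, the function $s\mapsto a+s(t-a)+\kappa(s)$ has second derivative at least $b/p$ on $(0,1]$. It is minimized there at $s=\omega(t)$, with value $\int_0^t\omega$. Consequently, with $c_0:=\lambda b/(2p)$,
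\begin{equation}\label{eq:major}
  \Psi(u,y(u))=J(u),\qquad \Psi(u,y)\ge J(u)+c_0\|y-y(u)\|^2\quad\text{for }y\in(0,1]^m .
\end{equation}
The gap of the weighted problem is $\vartheta(u):=J(u)-\min_B\Psi(\cdot,y(u))$. The next lemma shows that it is equivalent to the DC gap.

\begin{lem}\label{lem:gaps}
For every $u\in B$, we have $\dfrac{b}{b+\sqrt2}\,\vartheta(u)\le\theta(u)\le\vartheta(u)$.
\end{lem}

\begin{proof}
Let $y=y(u)$ and write $(\K u)_i=t_in_i$ with $t_i=\phi_i(u)$ and $\|n_i\|=1$. With $\Delta_i(z):=\phi_i(z)-\scalar{n_i}{(\K z)_i}\ge0$, the definitions give
\begin{equation}\label{eq:identity}
  \Phi_u(z)-\Phi_u(u)=\Psi(z,y)-J(u)+\lambda\sum_i(1-y_i)\Delta_i(z).
\end{equation}
This proves $\theta\le\vartheta$.

For the other bound, let $z$ minimize $\Psi(\cdot,y)$ over $B$. Put $s=b/(b+\sqrt2)$, $z_s=(1-s)u+sz$ and $\sigma_i=(1-s)t_i+s\phi_i(z)$. Since $s\sqrt2=(1-s)b$, we have $\phi_i(z_s)\le\sigma_i\le(1-s)(t_i+b)$. Expanding the square gives $\sigma_i^2-\phi_i(z_s)^2=2s(1-s)t_i\Delta_i(z)$. Hence
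\[
  \sigma_i-\phi_i(z_s)\ge s\,\frac{t_i}{t_i+b}\,\Delta_i(z)\ge s(1-y_i)\Delta_i(z),
\]
where the last step uses $y_i\ge(1+t_i/b)^{-1}$. The remaining terms of $\Phi_u$ are convex, so
\[
  \Phi_u(z_s)\le(1-s)\Phi_u(u)+s\Phi_u(z)-s\lambda\sum_i(1-y_i)\Delta_i(z).
\]
By \eqref{eq:identity}, the right-hand side equals $\Phi_u(u)-s\vartheta(u)$.
\end{proof}

\begin{lem}\label{lem:step}
Every step of a certified run satisfies
\[
  J(u_k)-J(u_{k+1})\ge(1-\rho)\eta_k+c_0\|y(u_{k+1})-y(u_k)\|^2,
  \qquad \|A(u_{k+1}-u_k)\|^2\le8\,\theta(u_k).
\]
\end{lem}

\begin{proof}
By \eqref{eq:run} and \eqref{eq:identity}, $\Psi(u_{k+1},y(u_k))\le J(u_k)-(1-\rho)\eta_k$, and \eqref{eq:major} gives the first claim. Let $z$ minimize $\Phi_{u_k}$ over $B$. Since $\Phi_{u_k}-\frac12\|A\cdot\|^2$ is convex, $\frac12\|A(u-z)\|^2\le\Phi_{u_k}(u)-\Phi_{u_k}(z)$ for $u\in B$. The right-hand side is at most $\theta(u_k)$ for $u=u_k$ and for $u=u_{k+1}$, and the triangle inequality gives the second claim.
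\end{proof}

By Lemma~\ref{lem:gaps}, $\bar u$ is critical exactly when it minimizes $\Psi(\cdot,\bar y)$ over $B$, where $\bar y=y(\bar u)$. We call a critical point $\bar u$ \emph{rigid} if $\phi_i$ is constant on the set of these minimizers for every $i$ with $\bar y_i<1$. This property depends only on $\bar y$. We call $\bar u$ a \emph{strict saddle point} if there are $z\in B$ and $c>0$ with $J(\bar u+s(z-\bar u))\le J(\bar u)-cs^2$ for all small $s>0$.

\begin{lem}\label{lem:rigid}
A critical point that is not rigid is a strict saddle point. If $A$ is injective, every critical point is rigid.
\end{lem}

\begin{proof}
Suppose that $z$ minimizes $\Psi(\cdot,\bar y)$ and that $\phi_i(z)\ne\phi_i(\bar u)>a$ for some $i$. On the segment $z_s=\bar u+s(z-\bar u)$, the function $\Psi(\cdot,\bar y)$ is constant, so each of its convex terms is affine there. Hence $|y(z_s)_i-\bar y_i|\ge cs$ for small $s$, and \eqref{eq:major} gives $J(z_s)\le J(\bar u)-c_0c^2s^2$. If $A$ is injective, $\Psi(\cdot,\bar y)$ has only one minimizer.
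\end{proof}

\subsection{An error bound at critical points}
For $I\subset\{1,\dots,m\}$, let $B_I$ be the set of $u\in B$ with $\phi_i(u)\ge a$ for $i\in I$ and $\phi_i(u)\le a$ for $i\notin I$. These closed sets cover $B$. For $y\in\R^I$, define
\begin{equation}\label{eq:R}
  R_I(y):=\min_{z\in B}\Bigl\{\frac1{2\lambda}\|Az-f\|^2+\sum_{i\notin I}\phi_i(z)+\sum_{i\in I}\bigl(a+y_i(\phi_i(z)-a)\bigr)\Bigr\}.
\end{equation}
The function $R_I$ is finite, concave and semialgebraic, and it depends on neither $q$ nor $b$.

Let $u\in B_I$ and let $y=y(u)_I$ be the restriction of its weights to $I$. The other weights equal $1$. The definition of $\vartheta$, and the choice $z=u$ in \eqref{eq:R}, give
\begin{align}
  J(u)&=\lambda\bigl(R_I(y)+\kappa(y)\bigr)+\vartheta(u),\label{eq:value}\\
  R_I(y')&\le R_I(y)+\scalar{\chi(y)}{y'-y}+\vartheta(u)/\lambda\qquad\text{for all }y'\in\R^I.\label{eq:approx}
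\end{align}
In particular, $\chi(y)\in\partial R_I(y)$ if $u$ is critical. We call a critical point $\bar u$ \emph{nondegenerate} if, for every nonempty $I$ with $\bar u\in B_I$ and with $\bar y=y(\bar u)_I$, there is a constant $C$ such that
\begin{equation}\label{eq:nondeg}
  \|y-\bar y\|\le C\,\|x-\chi(y)\|\qquad\text{for all $y$ near $\bar y$ and all }x\in\partial R_I(y).
\end{equation}
This condition concerns only the weights, so it allows a continuum of critical images.

\begin{prop}\label{prop:eb}
For every critical point $\bar u$ there are $\nu\in(\frac12,1]$ and $C$ such that
\[
  |J(u)-J(\bar u)|\le C\,\theta(u)^\nu\qquad\text{for all $u\in B$ near $\bar u$.}
\]
If $\bar u$ is nondegenerate, one can take $\nu=1$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:eb}.
\end{proof}

\section{Nondegeneracy analysis}
\label{sec:nondeg}
We now fix $A$, $f$, $\lambda$ and $a$, and let $q$ vary in one of two families.
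\begin{enumerate}[leftmargin=.6in]
\item[(H)] \emph{Huber-type smoothing:} $a>0$ and $b=qa$, as in Example~\ref{ex:huber}.
\item[(F)] \emph{Fixed shift:} $b>0$ does not depend on $q$.
\end{enumerate}
Example~\ref{ex:shift} is of type (F). Every single instance of Example~\ref{ex:huber} also belongs to a family of type (F), obtained by freezing its value of $b$. We call $q$ \emph{exceptional} in (F) if some critical point is degenerate, and exceptional in (H) if some rigid critical point is degenerate.

A failure of \eqref{eq:nondeg} leads to an eigenvalue problem on a tangent cone. The problem is nonlinear, but the next lemma shows that its spectrum is finite.

\begin{lem}\label{lem:spectrum}
Let $R:\R^d\to\R$ be concave and semialgebraic, let $\Gamma$ be the graph of $\partial R$, and let
\[
  T:=\Bigl\{\zeta\in\R^{2d}:\liminf_{s\downarrow0}s^{-1}\dist\bigl((\bar y,\bar x)+s\zeta,\Gamma\bigr)=0\Bigr\}
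\]
be its tangent cone at $(\bar y,\bar x)\in\Gamma$. Let $D_0$ and $D_1$ be symmetric matrices, with $D_1$ positive definite. Then the set
\[
  \Sigma:=\bigl\{\mu\in\R:\ (e,(D_0-\mu D_1)e)\in T\text{ for some }e\ne0\bigr\}
\]
is finite.
\end{lem}

\begin{proof}
A semialgebraic function of one variable has a limit as $s\downarrow0$, so the lower limit in the definition of $T$ is a limit. By \eqref{eq:twosided}, every cycle of points $(y^j,x^j)\in\Gamma$ satisfies $\sum_j\scalar{x^j}{y^{j+1}-y^j}\ge0$. This property is preserved under translation, scaling and limits, so $T$ has it too. By Rockafellar's theorem on cyclically monotone sets \cite[Theorem~24.8]{Rock}, $T$ is contained in the graph of $\partial h$ for a proper concave function $h$. Since $0\in T$, we may assume $h(0)=0$. Integrating \eqref{eq:chain} along a ray of $T$ gives
\begin{equation}\label{eq:euler}
  h(e)=\tfrac12\scalar{\xi}{e}\qquad\text{for all }(e,\xi)\in T.
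\end{equation}

Suppose that the semialgebraic set $\Sigma$ is infinite. It then contains an interval. On a subinterval there is a semialgebraic $C^1$ choice $e(\mu)\ne0$ with $(e(\mu),(D_0-\mu D_1)e(\mu))\in T$. By \eqref{eq:chain}, the derivative of $h(e(\mu))$ is $\scalar{(D_0-\mu D_1)e}{e'}$. By \eqref{eq:euler}, it is $\scalar{(D_0-\mu D_1)e}{e'}-\frac12\scalar{D_1e}{e}$. Hence $\scalar{D_1e}{e}=0$, a contradiction.
\end{proof}

We next recall the transcendence result that we need. The \emph{exponential algebraic closure} of a finite set $S\subset\R$ consists of the coordinates of the nonsingular real solutions of square systems of exponential polynomial equations with coefficients from $S$. It is a countable subfield $\F\supset S$ of $\R$, it is its own closure, and it contains every real number algebraic over it \cite[Section~3]{Kirby}. For such a field, the case of one real power in \cite[Theorem~1.3]{BKW} states that
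\begin{equation}\label{eq:bkw}
  \td\bigl(\F(p,\exp\zeta)/\F(p)\bigr)\ge\ldim_{\Q}\zeta-\ldim_{\Q(p)}\zeta
\end{equation}
for every $p\in\R\setminus\F$ and every real vector $\zeta$.

\begin{lem}\label{lem:transc}
Let $\F$ be such a field, let $p\in(0,1)\setminus\F$ and $b\in\F(p)$, and let $R:\R^d\to\R$ be concave and semialgebraic over $\F$. Let $\bar y\in(0,\infty)^d$ satisfy $\bar x:=\chi(\bar y)\in\partial R(\bar y)$. Assume that
\begin{enumerate}[label=(\roman*)]
\item the coordinates of $\bar x$ are algebraic over $\F(\bar y)$, or
\item $b\in\F$.
\end{enumerate}
Then $p$ is transcendental over $\F(\bar y,\bar x)$.
\end{lem}

\begin{proof}
Put $\bar X_i=1+\bar x_i/b>0$, $\xi=\log\bar X$ and $k=\ldim_\Q\xi$. Then $\log\bar y=-p\xi$. It suffices to prove
\begin{equation}\label{eq:td}
  \td\bigl(\F(p,\bar y,\bar x)/\F\bigr)\ge k+1
  \qquad\text{and}\qquad
  r:=\td\bigl(\F(\bar y,\bar x)/\F\bigr)\le k .
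\end{equation}

\emph{Lower bound.} As in the proof of \cite[Theorem~1.2]{BKW}, we apply \eqref{eq:bkw} to $\zeta=(\xi,p\xi)$. Let $U$ be the $\Q$-span of the $\xi_i$, let the coordinates of $\xi'\in\R^k$ be a basis of $U$, and let $j=\dim_\Q(U\cap pU)$. Then $\ldim_\Q\zeta=2k-j$. A basis of $U\cap pU$ can be written as $C_1\xi'=pC_2\xi'$ with rational $j\times k$ matrices of rank $j$. Since $p$ is transcendental, $C_1-pC_2$ also has rank $j$, so $\ldim_{\Q(p)}\zeta\le k-j$. The right-hand side of \eqref{eq:bkw} is therefore at least $k$. As $\F(p,\exp\zeta)=\F(p,\bar y,\bar x)$ and $p$ is transcendental over $\F$, the first inequality in \eqref{eq:td} follows.

\emph{Upper bound under (i).} The numbers $\bar y_i$ generate a multiplicative group of rank $k$. Hence $r=\td(\F(\bar y)/\F)\le k$.

\emph{Upper bound under (ii).} Let $V\subset\R^d$ be the subspace defined by all the linear relations with integer coefficients that $\xi$ satisfies. It has dimension $k$ and contains $\log\bar X$ and $\log\bar y$. Assume $r\ge1$ and choose a transcendence basis $\bar\tau\in\R^r$ among the coordinates of $(\bar y,\bar x)$. Each coordinate is a simple root of a polynomial over $\F[\bar\tau]$. The implicit function theorem thus gives an analytic map $\tau\mapsto(y(\tau),x(\tau))$ on a small rational box around $\bar\tau$, which is semialgebraic over $\F$ and takes the value $(\bar y,\bar x)$ at $\bar\tau$. It is an immersion, since $\tau$ appears among its coordinates.

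Put $X_i(\tau)=1+x_i(\tau)/b$, and shrink the box so that $X$ and $y$ are positive. The conditions
\[
  x(\tau)\in\partial R(y(\tau)),\qquad \log X(\tau)\in V,\qquad \log y(\tau)\in V
\]
are semialgebraic over $\F$, because the last two are finite systems of monomial equations. They hold at $\bar\tau$, and hence in a neighborhood of it. The differential of $(\log X,\log y)$ at $\bar\tau$ therefore has an $r$-dimensional image $W\subset V\times V$.

By \eqref{eq:chain}, the form $\sum_ix_i\,\mathrm dy_i$ is exact near $\bar\tau$, so $\sum_i\mathrm dx_i\wedge\mathrm dy_i=0$. This means that the alternating form
\[
  \Omega\bigl((v,z),(v',z')\bigr)=\sum_i\bar X_i\bar y_i\,(v_iz_i'-v_i'z_i)
\]
vanishes on $W$. Since $\sum_i\bar X_i\bar y_iv_iz_i$ is an inner product on $V$, the form $\Omega$ is nondegenerate on $V\times V$. An isotropic subspace has at most half the dimension of the whole space, so $r\le k$.
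\end{proof}

Together, the two lemmas give the main result of this section.

\begin{prop}\label{prop:finite}
In each of the families \emph{(H)} and \emph{(F)}, the set of exceptional exponents is finite. Its cardinality has a bound that depends only on the grid and on $M$.
\end{prop}

\begin{proof}
Let $\F$ be the exponential algebraic closure of $\lambda$, $a$ and the entries of $A$ and $f$, together with $b$ in case (F). Every $R_I$ is semialgebraic over $\F$. We first show that no $q\notin\F$ is exceptional.

Let $q\notin\F$, so that $p\notin\F$, and let $\bar u\in B_I$ be critical, and rigid in case (H). Put $\bar y=y(\bar u)_I$ and $\bar x=\chi(\bar y)$. In case (F), assumption (ii) of Lemma~\ref{lem:transc} holds. In case (H), assumption (i) holds. Indeed, $\bar x_i=0$ if $\bar y_i=1$. If $\bar y_i<1$, rigidity says that $\{\bar x_i\}$ is the set of values of $\phi_i(z)-a$ over the minimizers $z$ in \eqref{eq:R} at $\bar y$, and this set is semialgebraic over $\F(\bar y)$. In both cases, $p$ is transcendental over $\F':=\F(\bar y,\bar x)$.

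The Jacobian of $\chi$ at $\bar y$ is diagonal, with entries $-(b+\bar x_i)/(p\bar y_i)$. It equals $D_0-p^{-1}D_1$, where
\[
  \text{(F):}\quad D_0=0,\ \ D_1=\diag\frac{b+\bar x_i}{\bar y_i};
  \qquad
  \text{(H):}\quad D_0=\diag\frac{a}{\bar y_i},\ \ D_1=\diag\frac{a+\bar x_i}{\bar y_i}.
\]
These matrices have entries in $\F'$, and $D_1$ is positive definite. The set $\Sigma$ of Lemma~\ref{lem:spectrum} for $R_I$ is thus finite and semialgebraic over $\F'$. Its elements are algebraic over $\F'$, so $1/p\notin\Sigma$.

If \eqref{eq:nondeg} failed, there would be $y^j\to\bar y$, $y^j\ne\bar y$, and $x^j\in\partial R_I(y^j)$ with $x^j-\chi(y^j)=o(\|y^j-\bar y\|)$. Along a subsequence,
\[
  \frac{(y^j-\bar y,\;x^j-\bar x)}{\|y^j-\bar y\|}\longrightarrow\bigl(e,(D_0-p^{-1}D_1)e\bigr)\in T,\qquad\|e\|=1,
\]
which gives $1/p\in\Sigma$. Hence $\bar u$ is nondegenerate.

The exceptional set is therefore countable. It is also defined in $(\R,+,\cdot,\exp)$ by a first-order formula that has the data as parameters and otherwise depends only on the grid and on $M$. This structure is o-minimal \cite{Wilkie}. The members of a definable family of subsets of $\R$ are thus unions of a bounded number of points and intervals \cite[Chapter~3]{vdD}, and a countable set contains no interval.
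\end{proof}

\begin{rem}
In family (H), the conclusion of Lemma~\ref{lem:transc} can fail without assumption (i). If $\bar y=(\frac12,\frac14)$, then $\bar X_2=\bar X_1^2$, which gives $q=\bar x_1^2/(a(\bar x_2-2\bar x_1))$. This is why rigidity appears in that family.
\end{rem}

\section{Convergence of the primal--dual DC method}
\label{sec:rates}
We begin with the result that holds for every exponent. For $\bar y\in(0,1]^m$, let $P(\bar y)$ be the set of critical points with weights $\bar y$.

\begin{teo}\label{teo:all}
For every instance of \eqref{eq:P} there are $\alpha\in(0,\frac12)$ and $C$, both independent of $\rho$, such that
\[
  N(\varepsilon)\le\frac{C}{1-\rho}\,\varepsilon^{-\alpha},\qquad0<\varepsilon\le\tfrac12 .
\]
Every infinite certified run satisfies
\begin{equation}\label{eq:length}
  \sum_k\Bigl(\sqrt{\eta_k}+\|y(u_{k+1})-y(u_k)\|+\|A(u_{k+1}-u_k)\|\Bigr)<\infty .
\end{equation}
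Its weights converge to a limit $\bar y$, and its limit points lie in $P(\bar y)$, a compact convex set on which $J$ is constant.
\end{teo}

\begin{proof}
See Appendix~\ref{app:method}.
\end{proof}

We say that an infinite run \emph{converges linearly} if there are $C$ and $r\in(0,1)$ such that, with $J_\infty:=\lim_kJ(u_k)$,
\[
  \eta_k+\bigl(J(u_k)-J_\infty\bigr)+\|y(u_k)-\bar y\|+\dist\bigl(u_k,P(\bar y)\bigr)\le Cr^k\qquad\text{for all }k .
\]
The set $P(\bar y)$ is a single point if $A$ is injective or if some limit point is a strict local minimizer. In these cases the images $u_k$ themselves converge at this rate. We can now state the main theorem.

\begin{teo}\label{teo:main}
Fix any $A$, $f$, $\lambda$ and $a$, and a family \emph{(H)} or \emph{(F)}. The following holds for all $q\in(0,1)$ outside a finite set, whose cardinality has a bound depending only on the grid and on $M$.
\begin{enumerate}[label=(\roman*)]
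\item In family \emph{(F)} for every $A$, and in family \emph{(H)} for injective $A$, there is a constant $C$, independent of $\rho$, such that
\[
  N(\varepsilon)\le\frac{C}{1-\rho}\,\log\frac1\varepsilon,\qquad0<\varepsilon\le\tfrac12,
\]
and every infinite certified run converges linearly.
\item In family \emph{(H)} for every $A$, an infinite certified run converges linearly unless all its limit points are non-rigid, and hence strict saddle points. In particular, it converges linearly if one of its limit points is a local minimizer of $J$ over $B$.
\end{enumerate}
\end{teo}

\begin{proof}
See Appendix~\ref{app:method}.
\end{proof}

\begin{rem}
Theorem~\ref{teo:main} fixes the subproblem weight $\lambda=\beta q^q\gamma^{1-q}$. To express it in terms of $\beta$, fix $A$, $f$ and $\gamma$. The exceptional pairs $(\beta,q)$ form a definable set. It has empty interior, because $(\beta,q)\mapsto(\lambda,q)$ is a homeomorphism. By cell decomposition \cite{vdD}, it has measure zero, and for all but finitely many $\beta$ only finitely many $q$ are exceptional.
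\end{rem}

\subsection{Sharpness of the bounds}
The next proposition shows that the number $\frac12$ in Theorem~\ref{teo:all} cannot be lowered. It also shows that every exponent is exceptional for some data, so the finite set in Theorem~\ref{teo:main} cannot be removed or chosen independently of the data.

\begin{prop}\label{prop:lower}
Consider the Huber-type smoothing with any $q\in(0,1)$, $\beta>0$ and $\gamma>2$, and let $d\ge1$ be an integer. There are a grid, an invertible $A$, data $f$ and $c>0$ with the following property. For every small $\varepsilon>0$ there is $u_0\in B$ from which every certified run needs at least
\[
  c\,(1-\rho)\,\varepsilon^{-d/(2d+1)}
\]
steps to reach a point with $\theta\le\varepsilon$. In particular, this holds for Algorithm~1 of \cite{MRV}.
\end{prop}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions and limitations}
\label{sec:conclusions}
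On every instance, the certified DC algorithm of \cite{MRV} needs $o(\varepsilon^{-1/2})$ outer steps, and no smaller power of $1/\varepsilon$ serves all instances. Slow convergence requires a degenerate critical point. For given data and a fixed shift, such points exist for only finitely many exponents. For the Huber-type smoothing, the same is true of all critical points other than non-rigid strict saddle points.

The results have several limitations. Like the theorem they improve, they count outer steps and do not bound the work of the inner solver. Unlike that theorem, they have constants that are not explicit, and the proof gives no practical test of whether a particular value such as $q=\frac12$ is exceptional. For the Huber-type smoothing with a non-injective operator, we prove only the bound of Theorem~\ref{teo:all} for runs attracted by non-rigid saddle points, and we do not know whether such runs can be slow for a whole interval of exponents. Finally, when $P(\bar y)$ contains more than one image, we prove convergence to this set but not to a single point of it.

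\appendix

\section{Proof of the error bound}
\label{app:eb}
\begin{proof}[Proof of Proposition~\ref{prop:eb}]
Points near $\bar u$ belong only to sets $B_I$ that contain $\bar u$, so we may fix one such $I$ and take $u\in B_I$. By Lemma~\ref{lem:gaps}, it suffices to prove the bound with $\vartheta=\vartheta(u)$ in place of $\theta(u)$. If $I=\emptyset$, then \eqref{eq:value} gives $J(u)-J(\bar u)=\vartheta$. Otherwise, write $R=R_I$, $E=R+\kappa$, $y=y(u)_I$ and $\bar y=y(\bar u)_I$.

\emph{An exact supergradient.} We follow the principle of Br\o ndsted and Rockafellar \cite{BR}. Let $y'$ maximize $R(y')-\scalar{\chi(y)}{y'}-\frac12\|y'-y\|^2$ over $\R^I$. Then $x':=\chi(y)+y'-y$ belongs to $\partial R(y')$. By \eqref{eq:twosided} and \eqref{eq:approx},
\[
  \|y'-y\|^2\le R(y')-R(y)-\scalar{\chi(y)}{y'-y}\le\vartheta/\lambda .
\]
In particular, $y'\to\bar y$ as $u\to\bar u$. Since $\kappa$ is smooth near $\bar y$ with gradient $-\chi$, the last display gives $|E(y')-E(y)|\le C\vartheta$. The vector $\xi:=x'-\chi(y')$ is a Clarke subgradient of $E$ at $y'$. Using \eqref{eq:value} at $u$ and at $\bar u$, we obtain
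\begin{equation}\label{eq:reduce}
  \|\xi\|\le C\sqrt\vartheta,\qquad |J(u)-J(\bar u)|\le C\vartheta+\lambda\,|E(y')-E(\bar y)| .
\end{equation}

\emph{General case.} The function $E$ is definable in the real field with power functions. This structure is o-minimal, and every positive definable function of one variable is asymptotic to a multiple of a power at $0$ \cite{Miller}. The nonsmooth KL inequality \cite[Theorem~11]{BDLS} provides a continuous increasing definable function $\psi$ with $\psi(0)=0$, of class $C^1$ away from $0$, such that $\psi'(|E(y')-E(\bar y)|)\,\|\xi\|\ge1$ for all Clarke subgradients $\xi$ at points $y'$ near $\bar y$ with $E(y')\ne E(\bar y)$. Since $\psi'$ is integrable at $0$, we have $\psi'(s)\le Cs^{-\sigma}$ near $0$ for some $\sigma\in[\frac12,1)$. Thus $|E(y')-E(\bar y)|\le C\|\xi\|^{1/\sigma}$, and \eqref{eq:reduce} gives the claim with $\nu=1/(2\sigma)$.

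\emph{Nondegenerate case.} By \eqref{eq:nondeg}, $\|y'-\bar y\|\le C\|\xi\|$, and hence $\|x'-\chi(\bar y)\|\le C\|\xi\|$. By \eqref{eq:twosided},
\[
  \scalar{x'-\chi(\bar y)}{y'-\bar y}\le R(y')-R(\bar y)-\scalar{\chi(\bar y)}{y'-\bar y}\le0 .
\]
The middle term differs from $E(y')-E(\bar y)$ by $O(\|y'-\bar y\|^2)$. Therefore $|E(y')-E(\bar y)|\le C\|\xi\|^2$, and \eqref{eq:reduce} gives the claim with $\nu=1$.
\end{proof}

\section{Proofs for the DC method}
\label{app:method}
\begin{proof}[Proof of Theorem~\ref{teo:all}]
\emph{A global bound.} The set of critical points is compact, and it contains the minimizers of $J$ by \eqref{eq:major}. By Proposition~\ref{prop:eb}, $J$ is locally constant on it, so the set $\mathcal V$ of critical values is finite. Cover the critical set by finitely many open neighborhoods from that proposition. Outside their union, $\theta$ has a positive lower bound. Hence, for some $\nu\in(\frac12,1]$,
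\begin{equation}\label{eq:global}
  \dist(J(u),\mathcal V)\le C\,\theta(u)^\nu\qquad\text{for all }u\in B .
\end{equation}
If all critical points are nondegenerate, this holds with $\nu=1$.

\emph{Counting steps.} We cover the nearly critical values, in the spirit of \cite{Yomdin}. Consider the steps with $\delta<\eta_k\le2\delta$. By \eqref{eq:global}, their values $J(u_k)$ lie in $|\mathcal V|$ intervals of length at most $4C\delta^\nu$. By Lemma~\ref{lem:step}, any two of these values differ by at least $(1-\rho)\delta$. The number of such steps is therefore at most $|\mathcal V|\,(1+4C\delta^{\nu-1}/(1-\rho))$. At most $\max_BJ/(1-\rho)$ steps have $\eta_k>1$. Summing over $\delta=2^j\varepsilon$ gives
\begin{equation}\label{eq:count}
  N(\varepsilon)\le\frac{C}{1-\rho}\sum_{j\ge0:\;2^j\varepsilon<1}(2^j\varepsilon)^{\nu-1}.
\end{equation}
As $\theta$ is bounded, we may decrease $\nu$ so that $\frac12<\nu<1$. The first claim follows with $\alpha=1-\nu$.

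\emph{Summability.} This is the usual KL argument \cite{ABS}. Let $e_k=J(u_k)-J_\infty$ and $\delta_k=e_k-e_{k+1}\ge(1-\rho)\theta(u_k)$. Then $\theta(u_k)\to0$, so all limit points are critical and $J_\infty\in\mathcal V$. For large $k$, \eqref{eq:global} gives $e_k\le C\delta_k^\nu$. With $\sigma=1/(2\nu)<1$, concavity of $s^{1-\sigma}$ yields
\[
  \sqrt{\delta_k}\le C\,e_k^{-\sigma}\delta_k\le\frac{C}{1-\sigma}\bigl(e_k^{1-\sigma}-e_{k+1}^{1-\sigma}\bigr)
\]
when $e_k>0$, while $\delta_k=0$ otherwise. Thus $\sum_k\sqrt{\delta_k}<\infty$, and Lemma~\ref{lem:step} gives \eqref{eq:length}. It follows that $y(u_k)$ converges to some $\bar y$ and that every limit point lies in $P(\bar y)$.

\emph{The limit set.} Let $S$ be the compact convex set of minimizers of $\Psi(\cdot,\bar y)$ over $B$. Each $\phi_i$ is affine on $S$, as in the proof of Lemma~\ref{lem:rigid}. The set $P(\bar y)$ consists of the $u\in S$ with $(\phi_i(u)-a)_+=\chi(\bar y_i)$ for all $i$. It is therefore compact and convex, and $J$ equals $\min_B\Psi(\cdot,\bar y)$ on it.
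\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
Let $q$ lie outside the finite set of Proposition~\ref{prop:finite}. In the situation of (i), every critical point is nondegenerate; in family (H), this uses Lemma~\ref{lem:rigid}. Then \eqref{eq:count} holds with $\nu=1$, which gives the logarithmic bound. In the situation of (ii), suppose that one limit point is rigid, as every local minimizer is by Lemma~\ref{lem:rigid}. All limit points have the same weights, so they are all rigid, and hence nondegenerate.

It remains to show that a run whose limit points are all nondegenerate converges linearly. The set of limit points is compact, $J=J_\infty$ on it, and its distance to $u_k$ tends to zero. Covering it by finitely many neighborhoods from Proposition~\ref{prop:eb}, we obtain, for large $k$,
\[
  e_k\le C\,\theta(u_k)\le\frac{C}{1-\rho}\,(e_k-e_{k+1}).
\]
Thus $e_k$ decays geometrically. By Lemma~\ref{lem:step}, so do $\eta_k$ and $\|y(u_{k+1})-y(u_k)\|$, and hence also $\|y(u_k)-\bar y\|$. Finally, the function
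\[
  g(u):=\Psi(u,\bar y)-\min_B\Psi(\cdot,\bar y)+\sum_i\bigl|(\phi_i(u)-a)_+-\chi(\bar y_i)\bigr|
\]
is nonnegative, continuous and semialgebraic on $B$, with zero set $P(\bar y)$. The \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} gives $\dist(u,P(\bar y))\le Cg(u)^c$ on $B$ for some $c>0$. The weights range over a compact subset of $(0,1]^m$, on which $\chi$ and $\Psi(u,\cdot)$ are Lipschitz, uniformly in $u\in B$. Hence $g(u_k)\le\vartheta(u_k)+C\|y(u_k)-\bar y\|$, which decays geometrically by Lemma~\ref{lem:gaps}.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $a=1/\gamma<\frac12$. We cancel the concavity at one edge, to high order, against the convexity of many small gradients that change direction.

\emph{Step 1: cancellation along a line.} Let $\psi(s)=\lambda\int_0^{3a/2+s}\omega$ and $h=b+a/2$. Near $0$, the function $-\psi''$ is a positive multiple of $(1+s/h)^{-1-p}$. Euler's integral formula gives
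\[
  (1+s/h)^{-1-p}=\frac1{\mathrm B(1+p,2-p)}\int_0^1\frac{t^{p}(1-t)^{1-p}}{(1+ts/h)^{3}}\,dt .
\]
Hence $-\psi''(s)=\int(1+\alpha s)^{-3}\,d\mu(\alpha)$ for a finite measure $\mu$ with positive density on $(0,1/h)$. For parameters $\pi=(\mu_j,\alpha_j)_{j=1}^d$ and $\sigma$, put
\[
  S(s,\pi,\sigma):=\psi''(s)+\sum_{j=1}^d\mu_j\bigl((1+\alpha_js)^2+\sigma^2s^2\bigr)^{-3/2}.
\]
For $\sigma=0$, the coefficient of $s^r$ in $S$ is a nonzero constant times $\sum_j\mu_j\alpha_j^r-\int\alpha^r\,d\mu$. Take the distinct nodes $\alpha_j$ and the positive weights $\mu_j$ of the $d$-point Gauss quadrature rule for $\mu$. Then the coefficients with $r<2d$ vanish. The one with $r=2d$ does not, since $\int\prod_j(\alpha-\alpha_j)^2\,d\mu>0$. The Jacobian of the first $2d$ coefficients with respect to $\pi$ is invertible, because a nonzero polynomial of degree less than $2d$ cannot have $d$ double zeros.

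By the implicit function theorem, we can fix a small $\sigma>0$ and parameters $\pi_0$, with positive weights, for which $S$ still has a zero of exact order $2d$ at $s=0$ and this Jacobian is still invertible. With $\ell_j:=\mu_j/(\lambda\sigma^2)$, the function
\[
  Q(s,\pi):=\psi(s)+\lambda\sum_{j=1}^d\ell_j\,\bigl\|(1+\alpha_js,\ \sigma s)\bigr\|
\]
satisfies $\partial_s^2Q=S$.

\emph{Step 2: realization on a grid.} Choose an even integer $L$ with $\ell_j/L<a/4$ for all $j$ and all $\pi$ near $\pi_0$. Take a grid with two rows and $dL+2$ columns. Linear coordinates on the space of images are given by the top left value, the gradients $g_1,\dots,g_{dL+1}\in\R^2$ at the first $dL+1$ pixels of the top row, and the vertical difference $t$ in the last column. Define a line $\bar u+sv$ by setting the top left value to $\frac12$ and
\[
  t=\tfrac32a+s,\qquad g_{dL+1}=\bigl(-\tfrac a2,\tfrac a2\bigr),\qquad
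  g_r=(-1)^r\frac{\ell_j}{L}\,(1+\alpha_js,\ \sigma s)\quad\text{for }(j-1)L<r\le jL .
\]
Both $\bar u$ and $v$ depend analytically on $\pi$. All values of $\bar u$ are within $a$ of $\frac12$, so $\bar u$ is interior to $B$. At $\bar u$, we have $0<\|g_r\|<a$ for all $r$. The horizontal differences in the bottom row are of the form $\pm\ell_j/L$, except for the last two, which are $\ell_d/L+a/2$ and $a/2$. They are all nonzero and below the knot in modulus, so their penalties are affine near $\bar u$. The regularization term $\mathcal R$ of \eqref{eq:P} is therefore analytic near $\bar u$, and $\mathcal R(\bar u+sv)-Q(s,\pi)$ is affine in $s$.

\emph{Step 3: the operator and the data.} Write $u=\bar u+sv+z$, with $z$ in the hyperplane $Z=\{t=0\}$. For $\tau>0$, the function
\[
  \frac1{2\tau}\|z\|^2+\frac\tau2s^2-\scalar{\nabla\mathcal R(\bar u)}{u-\bar u}
\]
is a strongly convex quadratic in $u$. Up to a constant, it equals $\frac12\|Au-f\|^2$ for an invertible $A$ and some $f$, and we take it as the fidelity term. With $\Pi$ the orthogonal projection onto $Z$, the equation $\nabla_zJ=0$ reads
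\[
  z+\tau\,\Pi\bigl(\nabla\mathcal R(u)-\nabla\mathcal R(\bar u)\bigr)=0 .
\]
It has an analytic solution $z(s,\pi,\tau)$ near $(0,\pi_0,0)$, which vanishes when $s=0$ or $\tau=0$. Along this solution, $\partial_sJ$ equals
\[
  G(s,\pi,\tau):=\tau s+\scalar{\nabla\mathcal R(u)-\nabla\mathcal R(\bar u)}{v}.
\]
The function $G$ is analytic, vanishes at $s=0$, and satisfies $\partial_sG(s,\pi,0)=S(s,\pi,\sigma)$. By Step~1 and the implicit function theorem, we can fix a small $\tau>0$ and $\pi$ near $\pi_0$ such that $G$ has a zero of exact order $2d+1$ at $s=0$. For small $\tau$, the function $J$ is also strongly convex in $z$ near $\bar u$.

Write $z(s)=z(s,\pi,\tau)$. Near $\bar u$, we have $\|\nabla_zJ\|\ge c\|z-z(s)\|$ and $|\partial_sJ-G|\le C\|z-z(s)\|$. Moreover, $z(s)$ minimizes $J$ locally for fixed $s$, and the derivative of the minimal value is $G$. Consequently, for $u$ near $\bar u$,
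\begin{equation}\label{eq:flat}
  \|\nabla J(u)\|\ge c\,|s|^{2d+1},\qquad J(u)\ge J(\bar u)-C|s|^{2d+2}.
\end{equation}

\emph{Step 4: counting steps.} The function $\Phi_u$ differs by a linear term from a fixed strongly convex function that is smooth near $\bar u$, and $\nabla\Phi_u(u)=\nabla J(u)$. A short gradient step and strong convexity give, respectively, the two bounds in
\begin{equation}\label{eq:compare}
  c\,\|\nabla J(u)\|^2\le\theta(u)\le C\,\|\nabla J(u)\|^2\qquad\text{for $u$ near $\bar u$.}
\end{equation}
Since $A$ is invertible, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:move}
  \|u_{k+1}-u_k\|^2\le C\,\theta(u_k)\le\frac{C}{1-\rho}\bigl(J(u_k)-J(u_{k+1})\bigr).
\end{equation}

For small $s_0>0$, let $u_0=\bar u+s_0v+z(s_0)$, so that $J(u_0)\le J(\bar u)+Cs_0^{2d+2}$. Let $U$ be the ball of radius $c_1s_0$ around $u_0$, with $c_1>0$ independent of $s_0$ and so small that $s\ge s_0/2$ on $U$. By \eqref{eq:flat} and \eqref{eq:compare}, $\theta\ge c_2s_0^{4d+2}$ on $U$ for some $c_2>0$. Given a small $\varepsilon$, choose $s_0$ with $c_2s_0^{4d+2}=2\varepsilon$.

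A run from $u_0$ must leave $U$ before it reaches $\theta\le\varepsilon$. Let $u_K$ be its first point outside $U$. Since $\nabla J(\bar u)=0$, \eqref{eq:compare} and \eqref{eq:move} give $\|u_K-u_{K-1}\|\le Cs_0$. Hence $\|u_K-\bar u\|\le Cs_0$, and \eqref{eq:flat} gives $J(u_0)-J(u_K)\le Cs_0^{2d+2}$. By the Cauchy--Schwarz inequality and \eqref{eq:move},
\[
  c_1^2s_0^2\le K\sum_{k<K}\|u_{k+1}-u_k\|^2\le\frac{CK}{1-\rho}\,s_0^{2d+2}.
\]
Therefore $K\ge c(1-\rho)s_0^{-2d}$, and $s_0^{-2d}$ is a constant multiple of $\varepsilon^{-d/(2d+1)}$.
\end{proof}

\end{document}
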